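# A Resolution-Free Approximation Threshold for Non-Negative Sparse Approximation of Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much of a signal can be explained in polynomial time by a sparse nonnegative combination of spectra that nowhere exceeds the signal. Each atom is assumed to be a sum of at most $p$ Gaussian or Cauchy peaks, sampled at common points of a line. The positions, widths and heights of the peaks, the sample points, and the nonnegative signal are arbitrary. A deterministic algorithm finds $k$ atoms that explain, in $\ell_1$ norm, a fraction of the $k$-sparse optimum depending only on $p$. As $p\to\infty$, this fraction is $(1-o(1))\ln\ln p/\ln p$. With $O(k\varepsilon^{-2}\ln(2p/\varepsilon))$ atoms, it is $1-\varepsilon$. Unless P = NP, the trade-off between sparsity and explained signal is optimal as $p\to\infty$, including its leading constant, even for noiseless signals. The line shape matters: for arbitrary log-concave peaks, every constant fraction is NP-hard to achieve with one peak per atom.

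## I. INTRODUCTION

In non-negative sparse approximation (NNSA) we are given a dictionary $D\in\mathbb R_+^{m\times n}$, a signal $\mathbf y\in\mathbb R_+^m$ and an integer $k$. We seek a vector $\mathbf x\ge0$ with at most $k$ nonzero entries such that $D\mathbf x$ is close to $\mathbf y$. The formulation in [1], intended for the analysis of mixtures, also forbids overexplaining the signal: it requires $D\mathbf x\le\mathbf y$. Then
$$\|\mathbf y-D\mathbf x\|_1=\|\mathbf y\|_1-\|D\mathbf x\|_1,$$
so minimizing the residual amounts to maximizing the *explained signal* $\|D\mathbf x\|_1$. We write $\mathrm{OPT}_k$ for its maximum.

The branch and bound algorithm of [1] may inspect about $n^k$ supports. Its pruning uses the fact that some single atom explains at least $\mathrm{OPT}_k/k$, and its performance analysis models atoms by Gaussian and Cauchy peaks. We ask what this peak structure is worth in polynomial time. In particular, is there a guarantee that survives as the mixture grows and the resolution of the instrument increases?

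If overexplaining is allowed, no structure is needed. When $\mathbf y$ is an exact nonnegative combination of $k$ atoms, Bhaskara, Suresh and Zadimoghaddam [2] find $O(k/\varepsilon^3)$ atoms with residual at most $\varepsilon\|\mathbf y\|_1$. Their reconstruction may exceed $\mathbf y$.

With the constraint, NNSA is a packing problem. Randomized rounding [3], [4], applied to the relaxation in Section II, loses a factor of about $\ln m/\ln\ln m$. Harris and Srinivasan [5] replace $m$ in such bounds by the largest column sum of the normalized constraint matrix (see also [6]). However, this sum can equal $m$ even for one Gaussian peak. Guarantees independent of size are known for geometric set systems of low union complexity [7], [8], [9]. Those results rely on incidence structure, whereas every Gaussian or Cauchy peak contributes to every constraint, at widely varying magnitudes.

We show that the number of peaks per atom takes the place of $m$, and we find the asymptotically exact dependence on it. Put
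$$\chi(a)=\frac{a}{a-1-\ln a}\quad(0<a<1),\qquad \alpha=\chi^{-1}.$$
For every $\delta>0$ and all sufficiently large $p$, the following hold for atoms made of at most $p$ Gaussian or Cauchy peaks.

1. For every $s\ge k$, a polynomial-time algorithm explains at least $(1-\delta)\,\alpha\big(s/(k\ln p)\big)\,\mathrm{OPT}_k$ with $s$ atoms (Corollary III.2.1).
2. For every fixed $\lambda\ge1$ with $(1+\delta)\alpha(\lambda/\ln p)<1$, it is NP-hard to explain more than that fraction of $\mathrm{OPT}_k$ with $\lambda k$ atoms (Theorem II.4).

Thus the best polynomial-time approximation factor with $k$ atoms is $(1+o(1))\ln p/\ln\ln p$, unless P = NP. Under the same assumption, reaching a fixed fraction $a$ takes $(1+o(1))\chi(a)\,k\ln p$ atoms. Comparison with [2] shows that, at fixed accuracy, forbidding overexplanation costs a factor $\Theta(\ln p)$ in sparsity.

The main new ingredients are a parameter of a nonnegative matrix, which we call its *variation*, a rounding theorem for that parameter, and a proof that $p$-peak dictionaries have variation at most $20p$. The last combines the standard exponential-clock coupling (see [10]) with the Davenport–Schinzel bound [11]. Repeated halving and the ordering of columns by their number of conflicts come from [7], [8], [9]. The hardness proof follows Feige's partition-system method [12], in the form given by Moshkovitz [13]. Partition systems with Poisson behavior also appear in [14].

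Throughout, inputs are rational and the sample points are listed in order. Rounding of irrational peak values is treated in Section III-B. We make no assumption about coherence, separation of peaks, or noise. Our guarantees concern the quality of the fit, not the identification of the atoms that generated the signal.

Section II describes the algorithm and proves its guarantee and the matching hardness result. Section III bounds the variation, treats Voigt peaks, and shows that an assumption on line shape is needed. Section IV concludes.

## NOTATION

Capital letters denote matrices and boldface letters denote vectors. The $j$th atom is $\mathbf d_j$, and inequalities between arrays are entrywise. A vector $\mathbf x$ is *feasible* if $\mathbf x\ge0$ and $D\mathbf x\le\mathbf y$, and *$s$-sparse* if $\|\mathbf x\|_0\le s$. For weights $w_j$, we write $w(J)=\sum_{j\in J}w_j$. The letter $p$ always counts peaks.

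## II. THE ALGORITHM

We first define the dictionaries of interest and the parameter that the algorithm uses.

**Definition 1 (Peak dictionary).** A *Gaussian peak* is a function $a\exp(-(t-\mu)^2/\sigma^2)$, and a *Cauchy peak* is a function $a/(1+(t-\mu)^2/\sigma^2)$, where $a,\sigma>0$. We call $D$ a *$p$-peak dictionary* if $D_{ij}=f_j(t_i)$, where $t_1<\dots<t_m$ and each $f_j$ is a sum of at most $p$ peaks of these two kinds.

**Definition 2 (Variation).** Given a nonnegative matrix $B$, delete its zero rows and scale the others to have sum 1. Let $\operatorname{len}(B)$ be the sum of the $\ell_1$ distances between consecutive rows of the result. The *variation* of $D$ is
$$\kappa(D)=\sup_{\mathbf c\ge0,\ \mathbf c\ne0}\frac{\operatorname{len}(D\operatorname{diag}(\mathbf c))}{\|\mathbf c\|_0}.$$

It measures how far the relative composition of a mixture can move, per component, as we scan the spectrum. Positive scalings of rows and columns preserve $\kappa$. Deleting rows or columns and adding zero columns cannot increase it. Neither can repeating a column, because merging proportional columns into their sum preserves $\operatorname{len}$.

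The algorithm calls a subroutine THIN$(g,N,\tau)$, described in Section II-C. It keeps at most one in $g$ of the current columns while controlling their weight and all row sums.

**Algorithm 1.** Rounding for $k$-NNSA

*Precondition:* $1\le k\le s$ are integers, $0<\delta<1/4$, and $\kappa\ge\max(1,\kappa(D))$. Set
$$\lambda=s/k,\qquad L_*=(40/\delta)^4+4\lceil\log_2\kappa\rceil^2,\qquad \Lambda=\ln\kappa+8\ln(4L_*),$$
$$L_q=2^q\lambda,\qquad N_q=L_q+40L_q^{3/4}.$$
Let $q_0$ be the least integer $q\ge0$ with $L_q\ge L_*$. Let $q_1$ be the least $q\ge q_0$ with $L_q\ge n/\delta$.

1. Delete the zero atoms, the atoms that are positive in a row with $y_i=0$, and those rows. If no atom remains, return 0. Otherwise compute
$$\bar x_j=\min_{i:D_{ij}>0}\frac{y_i}{D_{ij}},\qquad b_{ij}=\frac{\bar x_jD_{ij}}{y_i}\in[0,1],\qquad w_j=\bar x_j\|\mathbf d_j\|_1 .$$
2. Maximize $\sum_jw_jz_j$ subject to $B\mathbf z\le\mathbf 1$, $\sum_jz_j\le k$ and $\mathbf z\ge0$. If $s\ge n$, return $x_j=\bar x_jz_j$.
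3. Take $\lfloor L_{q_1}z_j\rfloor$ copies of column $j$ of $B$, each of weight $w_j$. Pad with zero columns of weight zero to obtain $2^{q_1}s$ columns.
4. For $q=q_1,q_1-1,\dots,q_0+1$, apply THIN$(2,N_q,N_q^{-1/4})$ and pad to $2^{q-1}s$ columns.
5. If $q_0>0$, apply THIN$(2^{q_0},N_{q_0},\tau)$ with $\tau=-\ln\alpha(\lambda/\Lambda)$.
6. Let $M$ be the largest remaining row sum, and let $n_j$ be the number of remaining copies of column $j$. Return $x_j=n_j\bar x_j/M$.

### A. Proof of the Guarantee

**Theorem II.1.** *Algorithm 1 returns a feasible $s$-sparse vector satisfying*
$$\|D\mathbf x\|_1\ge(1-4\delta)\,\alpha\!\left(\frac{s}{k\Lambda}\right)\mathrm{OPT}_k .$$
*Here $\Lambda=\ln\kappa+O(\ln\ln(\kappa+2)+\ln(1/\delta))$.*

We need two lemmas. The first collects properties of $\alpha$.

**Lemma II.2.** *The function $\alpha:(0,\infty)\to(0,1)$ is increasing and concave. It satisfies $\alpha(\theta u)\le\theta\alpha(u)$ for $\theta\ge1$, and*
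$$\frac1{\alpha(u)}=\min_{\tau>0}\frac{e^\tau-1+1/u}{\tau}\le2+\frac1u,\tag{1}$$
*with the minimum attained at $\tau=-\ln\alpha(u)$. Moreover, $\alpha(u)\sim u\ln(1/u)$ as $u\to0$, and $\chi(1-\varepsilon)\le2/\varepsilon^2$.*

*Proof.* With $a=e^{-\tau}$, we have $\chi'(a)=\tau/(e^{-\tau}-1+\tau)^2$. The function $e^{-\tau}-1+\tau$ is increasing and convex and vanishes at 0. Hence $\chi'$ is positive and increases with $a$. So $\chi$ is a convex increasing bijection from $(0,1)$ to $(0,\infty)$, which gives the first claims.

The quotient in (1) is minimized where $\tau e^\tau-e^\tau+1=1/u$, that is, where $\chi(e^{-\tau})=u$. Its value there is $e^\tau$. Taking $\tau=1$ gives the inequality. The last claims follow from $\chi(a)\sim a/\ln(1/a)$ as $a\to0$ and from $-\varepsilon-\ln(1-\varepsilon)\ge\varepsilon^2/2$. ∎

The second lemma is proved in Section II-C.

**Lemma II.3.** *Let $B$ have entries in $[0,1]$, column set $J$, and nonnegative column weights $w_j$. Suppose that its row sums are at most $N$ and that $\kappa(B)\le\kappa$, where $N\ge10^5$ and $\kappa\ge1$. If $g$ divides $|J|$ and $\tau>0$, then* THIN$(g,N,\tau)$ *finds $K\subseteq J$ with $|K|\le|J|/g$ and $w(K)\ge(1-1/N)w(J)/g$, such that every row satisfies*
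$$\sum_{j\in K}b_{ij}\le\frac{(e^\tau-1)(N+1)/g+\ln(\kappa N^5)}{\tau}+3.\tag{2}$$
*It is deterministic and takes time polynomial in its input size and $\tau$.*

*Proof of Theorem II.1.* No atom deleted in step 1 can contribute to a feasible reconstruction. Every feasible vector has $x_j\le\bar x_j$. So if $\mathbf x$ is feasible and $k$-sparse, then $z_j=x_j/\bar x_j$ satisfies the constraints of step 2. The optimum $\mathrm{LP}$ of that program therefore obeys $\mathrm{LP}\ge\mathrm{OPT}_k\ge\max_jw_j$. This settles the case $s\ge n$.

After step 3, the row sums are at most $L_{q_1}\le N_{q_1}$. The total weight is at least
$$(L_{q_1}-n)\,\mathrm{LP}\ge(1-\delta)L_{q_1}\mathrm{LP}.$$

For $q\ge q_0$, the choice of $L_*$ gives $N_q\le(1+\delta)L_q$. It also makes both $\ln\kappa$ and $5\ln N_q$ at most $\sqrt{N_q}/2$. Consider the call in step 4 with $N=N_q$ and $\tau=N^{-1/4}$. Since $(e^\tau-1)/\tau\le1+\tau$, the bound (2) is at most
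$$\frac{(1+\tau)(N+1)}2+N^{3/4}+3\le\frac N2+2N^{3/4}\le\frac{L_q}2+23L_q^{3/4}\le N_{q-1}.$$
By induction, step 4 ends with $2^{q_0}s$ columns and row sums at most $N_{q_0}$.

We claim that
$$M\le\frac{(1+2\delta)\lambda}{\alpha(\lambda/\Lambda)}.\tag{3}$$
If $q_0=0$, this follows from $N_0\le(1+\delta)\lambda$. Otherwise $L_{q_0}<2L_*$, so $N_{q_0}\le4L_*$. We also have $(N_{q_0}+1)/2^{q_0}\le(1+2\delta)\lambda$. By (1), the parameter of step 5 satisfies $\tau\le\ln(2+\Lambda)\le\ln(4L_*)$. Hence (2) gives
$$M\le\frac{(e^\tau-1)(1+2\delta)\lambda+\ln\kappa+5\ln(4L_*)+3\tau}{\tau}\le(1+2\delta)\frac{(e^\tau-1)\lambda+\Lambda}{\tau}.$$
By (1), this is (3).

The calls to THIN divide the weight by $2^{q_1}$, up to a further factor of at least
$$\prod_{q\ge q_0}(1-1/N_q)\ge1-2/L_*\ge1-\delta.$$
So at most $s$ columns remain, of total weight at least $(1-\delta)^2\lambda\,\mathrm{LP}$. The vector returned in step 6 is feasible, and its explained signal is this weight divided by $M$. Finally, $(1-\delta)^2/(1+2\delta)\ge1-4\delta$. ∎

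### B. Time Complexity and Hardness

Steps 1 and 2 take polynomial time. If the algorithm continues, then $k\le s<n$, and step 3 creates at most $2k\max(\lambda,L_*,n/\delta)$ columns. There are logarithmically many calls to THIN, each with $\tau\le\ln(4L_*)$. The running time is therefore polynomial in the input size and $1/\delta$.

Section III shows that $\Lambda=(1+o(1))\ln p$ for $p$-peak dictionaries and fixed $\delta$. The next theorem shows that the resulting guarantee is best possible.

**Theorem II.4.** *For every $\delta>0$ there is $p_0$ with the following property. Fix $p\ge p_0$ and $\lambda\ge1$ such that $(1+\delta)\alpha(\lambda/\ln p)<1$. Given a $p$-peak dictionary, $\mathbf y$ and $k$, it is NP-hard to distinguish between these cases:*

- *$\mathbf y=D\mathbf x$ for some $k$-sparse $\mathbf x\ge0$;*
- *every feasible $\lambda k$-sparse $\mathbf x$ has $\|D\mathbf x\|_1\le(1+\delta)\alpha(\lambda/\ln p)\|\mathbf y\|_1$.*

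*This holds even if all peaks have one width and are all Gaussian, or all Cauchy.*

We reduce from Label Cover. An instance consists of a bipartite graph on $U\cup V$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

We use the following consequence of the hardness of 3SAT-5 [12] and parallel repetition [15]. There is $c_0>0$ such that, for every fixed $\ell$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $2^{-c_0\ell}$ of the edges. In these instances the degrees are $3^\ell$ in $U$ and $5^\ell$ in $V$, and $|\Sigma|=7^\ell$, $|\Gamma|=2^\ell$.

Set $Q=\lceil\ln p\rceil$ and $r=Q^4$. Choose $\ell=O(\log Q)$ so that $2^{-c_0\ell}\le Q^{-26}$ and $2^\ell\ge Q^8$. In this subsection, $o(1)$ denotes a function of $p$ alone that tends to zero.

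**Lemma II.5.** *For large $p$ there is a nonempty multiset $\mathcal F$ of at most $p/15^\ell$ maps $\Gamma\to\mathbb Z_r$, invariant under adding constants, with the following property. Let $N\in[Q^3,Q^8]$ be an integer, let $S\subseteq\Gamma$ have size at most $N$, and let $\varphi:S\to\mathbb Z_r$. If weights $\omega_\gamma\ge0$ satisfy*
$$\sum_{\gamma\in S:\,f(\gamma)=\varphi(\gamma)}\omega_\gamma\le1\quad\text{for all }f\in\mathcal F,\tag{4}$$
*then $\sum_{\gamma\in S}\omega_\gamma\le(1+o(1))\,r\,\alpha\big(N/(r\ln p)\big)$.*

*Proof.* By adding elements of weight zero, we may assume $|S|=N$. Put
$$\nu=N/r\ge1/Q,\qquad \Lambda'=\ln p-\sqrt{\ln p},\qquad I(t)=t\ln(t/\nu)-t+\nu .$$
The function $I$ increases on $[\nu,\infty)$. The number $t^*=\nu/\alpha(\nu/\Lambda')$ satisfies $I(t^*)=\Lambda'$, by the definition of $\chi$.

By (1), $t^*/\nu\le2+Q^2<r$, so $t^*<N$. Also $\Lambda'\le t^*\ln(2+Q^2)$, so $t^*\to\infty$ uniformly in $N$. Since $I(\nu+1)\le\ln(1+Q)<\Lambda'$, the integer $t=\lfloor t^*\rfloor$ is at least $\nu$.

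By the standard lower bound for a type class [16, Theorem 11.1.4], a uniformly random map agrees with $\varphi$ at exactly $t$ points with probability at least
$$\frac1{N+1}\exp\left(-t\ln\frac t\nu-(N-t)\ln\frac{N-t}{N-\nu}\right)\ge\frac1{N+1}\exp\left(-I(t)-\frac{(t-\nu)^2}{N-\nu}\right).$$
The inequality uses $\ln(1-z)\le-z$. Because $(t-\nu)^2/(2t)\le I(t)\le\Lambda'$, we have
$$\frac{(t-\nu)^2}{N-\nu}\le\frac{2Q(2+Q^2)}{r-1}\le1 .$$
The probability is therefore at least $e^{-\Lambda'-1}/(N+1)$.

Draw $\lfloor p/(15^\ell r)\rfloor=p/Q^{O(1)}$ independent uniform maps. For $\gamma\in S$, let $X_\gamma$ count those that agree with $\varphi$ at exactly $t$ points, one of which is $\gamma$. Its mean $\mu$ does not depend on $\gamma$ and is at least $e^{\sqrt{\ln p}}/Q^{O(1)}$. Chernoff's bound gives
$$\Pr(|X_\gamma-\mu|>\mu/Q)\le2e^{-\mu/(3Q^2)}.$$
There are only $\exp(Q^{O(1)})$ triples $(S,\varphi,\gamma)$, so some draw avoids all these events. Let $\mathcal F$ consist of the $r$ shifts of each map in that draw.

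The number of drawn maps with exactly $t$ agreements is $\sum_\gamma X_\gamma/t$. Summing (4) over these maps gives
$$(1-1/Q)\,\mu\sum_\gamma\omega_\gamma\le(1+1/Q)\,\mu N/t .$$
By Lemma II.2, $N/t\le(1+o(1))\,r\,\alpha(\nu/\ln p)$. ∎

Since $p$ is fixed, $\mathcal F$ has constant size and can be built into the reduction.

**Lemma II.6.** *Let $p$ be large and $1\le\lambda\le Q^2$. From a Label Cover instance as above one can construct, in polynomial time, an integer $k$ and a 0–1 matrix $A$ with $m$ rows and exactly $m/k\le p$ ones per column, such that:*

- *in the satisfiable case, $A\mathbf x=\mathbf 1$ for a 0–1 vector $\mathbf x$ with $k$ ones;*
- *in the other case, every $\lambda k$-sparse $\mathbf x\ge0$ with $A\mathbf x\le\mathbf 1$ has $\|\mathbf x\|_1\le(1+o(1))\,\alpha(\lambda/\ln p)\,k$.*

*Proof.* Put $k=|U|$. Identify the neighbors of each $v\in V$ with the field $\mathbb F$ of order $5^\ell$, and fix distinct elements $\theta_a\in\mathbb F$ for $a\in\mathbb Z_r$. A *block* is a triple $(v,\beta_0,\beta_1)\in V\times\mathbb F^2$. Its *slot* $a$ holds the neighbor $u_a=\beta_0+\beta_1\theta_a$ of $v$. In a random block each $u_a$ is uniform in $U$, and any two slots hold independent uniform neighbors of $v$.

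The matrix has a row for each block and each $f\in\mathcal F$, and a column for each $(u,\sigma)\in U\times\Sigma$. The entry is 1 exactly when some slot $a$ has $u_a=u$ and $f(\pi_{uv}(\sigma))=a$. Each $u$ occupies $15^\ell r$ slots in total. By shift invariance, each such slot gives the column $|\mathcal F|/r$ ones. So each column has $15^\ell|\mathcal F|\le p$ ones, and $m=25^\ell|V||\mathcal F|=15^\ell|\mathcal F|k$.

Given a satisfying labeling, choose for each $u$ the column of its label. If $v$ has label $\gamma$, then the row $(v,\beta_0,\beta_1,f)$ meets exactly one chosen column, that of $u_{f(\gamma)}$. This proves the first claim.

For the second claim, let $S_u=\{\sigma:x_{u,\sigma}>0\}$. For a random block, define
$$T=\sum_a|S_{u_a}|,\qquad W=\sum_a\sum_\sigma x_{u_a,\sigma}.$$
Then $\mathbb ET\le\lambda r$ and $\mathbb EW=r\|\mathbf x\|_1/k$. Moreover $W/r\le1$, because $W/r$ is the average of $A\mathbf x$ over the rows of the block.

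Call a block *good* if $T\le Q^8$ and the sets $\pi_{u_av}(S_{u_a})$ are pairwise disjoint. Markov's inequality gives $\Pr(T>Q^8)\le Q^{-2}$. For two fixed slots, let $\eta$ be the probability that both label sets have size at most $Q^8$ and their projections meet. Label each $u$ by a random element of $S_u$, or arbitrarily if $S_u$ is empty. Label each $v$ by projecting an independent label of this kind from a random neighbor. In expectation this satisfies at least a fraction $\eta Q^{-16}$ of the edges, so $\eta\le Q^{-10}$. A union bound over the fewer than $Q^8$ pairs of slots shows that a block is good with probability at least $1-2Q^{-2}$.

In a good block, let $S$ be the union of the projected sets. For $\gamma\in S$, let $\varphi(\gamma)$ be the slot from which $\gamma$ comes. Let $\omega_\gamma$ be the total coefficient of the labels in that slot that project to $\gamma$. The constraints of the block are then exactly (4). Apply Lemma II.5 with $N=\max(T,Q^3)$, and note that $\mathbb EN\le(1+1/Q)\lambda r$. By concavity,
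$$\frac{\|\mathbf x\|_1}k\le2Q^{-2}+(1+o(1))\,\alpha\!\left(\frac{(1+1/Q)\lambda}{\ln p}\right)\le(1+o(1))\,\alpha\!\left(\frac\lambda{\ln p}\right).$$
The last step uses $\alpha(\lambda/\ln p)\ge1/(2+Q)$. ∎

*Proof of Theorem II.4.* The hypothesis gives $\lambda<\chi(1/(1+\delta))\ln p$, so $\lambda\le Q^2$ for large $p$. Take $A$ from Lemma II.6 and define an $m\times m$ matrix $G$ by
$$G_{ii'}=p^{-(i-i')^2}\qquad\text{or}\qquad G_{ii'}=\frac1{1+p(i-i')^2}.$$
Put $D=GA$ and $\mathbf y=G\mathbf 1$. Then $D$ is a $p$-peak dictionary of the required kind, sampled at $t_i=i$, with rational entries of polynomial length. If $A\mathbf x=\mathbf 1$, then $D\mathbf x=\mathbf y$.

The matrix $G$ has unit diagonal, and its row and column sums are at most $1+4/p$. Hence every feasible $\mathbf x$ satisfies $A\mathbf x\le(1+4/p)\mathbf 1$ and
$$\|D\mathbf x\|_1\le(1+4/p)\frac mk\|\mathbf x\|_1\le(1+4/p)\frac{\|\mathbf x\|_1}k\|\mathbf y\|_1 .$$
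Applying Lemma II.6 to $\mathbf x/(1+4/p)$ completes the proof. ∎

### C. Thinning the Columns

It remains to construct THIN. We first show that a matrix of small variation has few substantially different rows.

**Lemma II.7.** *Under the hypotheses of Lemma II.3, let $\emptyset\ne J'\subseteq J$ and $0<\rho\le1$. A set of rows whose restrictions to $J'$ have pairwise $\ell_1$ distances greater than $\rho$ has at most $10\kappa N^2|J'|/\rho^2$ members.*

*Proof.* The normalized nonzero restrictions lie on a path of length at most $\kappa|J'|$. Classify them by position on this path, in intervals of length $\rho/(2N)$, and by row sum, in intervals of length $\rho/2$. This gives at most $(3N\kappa|J'|/\rho)(3N/\rho)$ classes. Two restrictions in the same class are at distance at most $\rho/2+N\cdot\rho/(2N)=\rho$. The zero restrictions form one further class. ∎

*Proof of Lemma II.3.* We split the entries into layers by magnitude, order the columns, sample them, and discard the sampled columns that fail a test.

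*Layers.* For $1\le\ell\le H=\lceil\log_2|J|\rceil$, put $h_\ell=2^{-\ell}$ and
$$v^\ell_{ij}=\frac{\min(b_{ij},2h_\ell)-\min(b_{ij},h_\ell)}{h_\ell}\in[0,1].$$
This is a $(1/h_\ell)$-Lipschitz function of $b_{ij}$, and it is positive only if $b_{ij}>h_\ell$. Telescoping gives
$$b_{ij}-1/|J|\le\sum_\ell h_\ell v^\ell_{ij}\le b_{ij}.\tag{5}$$

*Ordering.* Given $J'\subseteq J$, greedily choose for each $\ell$ a maximal set of rows whose restrictions to $J'$ are more than $h_\ell/2$ apart. Every row is then within $h_\ell/2$ of a chosen row on $J'$. For $j\in J'$, let $R_{j\ell}$ consist of the chosen rows $i$ with $b_{ij}>h_\ell/2$.

A row has at most $2N/h_\ell$ entries exceeding $h_\ell/2$. Lemma II.7 therefore gives
$$\sum_{j\in J'}|R_{j\ell}|\le80\kappa N^38^\ell|J'|.$$
Multiplying by $16^{-\ell}$ and summing over $\ell$, we see that some $j\in J'$ satisfies
$$\sum_\ell16^{-\ell}|R_{j\ell}|\le80\kappa N^3.\tag{6}$$
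Starting from $J'=J$, place such a column last, record its sets $R_{j\ell}$, remove it from $J'$, and repeat. Number the columns in the resulting order. Then (6) holds for every $j$, with $R_{j\ell}$ defined from the columns $1,\dots,j$.

*Sampling.* Divide $J$ into groups of size $g$, and independently choose one uniform column from each group. Let $\xi_j$ indicate that $j$ is chosen. With $\beta=(e^\tau-1)/g$, define
$$Z_{ij\ell}=\exp\Big(\sum_{j'<j}(\tau\xi_{j'}-\beta)v^\ell_{ij'}\Big),\qquad F_j=\frac1{160\kappa N^4}\sum_\ell16^{-\ell}\sum_{i\in R_{j\ell}}Z_{ij\ell}.$$
Condition on $\xi_j=1$. The group of $j$ contributes a factor of at most 1 to $Z_{ij\ell}$. Every other group contributes an independent factor of mean at most 1, because $e^{\tau v}\le1+(e^\tau-1)v$ for $v\in[0,1]$ and $1+z\le e^z$. So (6) gives $\mathbb E[F_j\mid\xi_j=1]\le1/(2N)$. Consequently
$$\Phi=\sum_jw_j\xi_j(1-F_j)\qquad\text{satisfies}\qquad\mathbb E\Phi\ge\Big(1-\frac1{2N}\Big)\frac{w(J)}g .$$

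The quantity $\Phi$ is a linear combination of polynomially many products over the groups, and all exponents are $O(e^\tau|J|)$ in absolute value and at most $\tau|J|$. Its conditional expectations can thus be computed in polynomial time to additive error $w(J)/(4Ng|J|)$. Fixing the groups one at a time, each by the best estimated choice, yields an outcome with $\Phi\ge(1-1/N)w(J)/g$.

Evaluate each $F_j$ approximately, and let $K$ be a set of chosen columns that includes all those with $F_j\le1$ and none with $F_j>2$. Then $|K|\le|J|/g$ and $w(K)\ge\Phi$.

*Row sums.* Fix a row $i$ and a layer $\ell$. Let $j$ be the last member of $K$ with $b_{ij}>h_\ell$. Some row $i'$ chosen for the columns $1,\dots,j$ is within $h_\ell/2$ of row $i$ on these columns. It follows that
$$i'\in R_{j\ell},\qquad\sum_{j'<j}|v^\ell_{ij'}-v^\ell_{i'j'}|\le\tfrac12 .$$
Since $F_j\le2$, we have $Z_{i'j\ell}\le320\kappa N^416^\ell$. Therefore
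$$\sum_{j'\in K}v^\ell_{ij'}\le\frac32+\sum_{j'<j}\xi_{j'}v^\ell_{i'j'}\le\frac32+\frac\beta\tau\Big(\frac12+\sum_{j'\in J}v^\ell_{ij'}\Big)+\frac{\ln(320\kappa N^416^\ell)}\tau .$$
The final bound also holds if there is no such $j$, since the left side is then zero.

Multiply by $h_\ell$ and sum over the layers. Using $\sum h_\ell\le1$, $\sum\ell h_\ell\le2$ and (5), we obtain
$$\sum_{j\in K}b_{ij}\le\frac52+\frac{\beta(N+1/2)+\ln(81920\,\kappa N^4)}\tau .$$
As $N\ge10^5$, this implies (2). ∎

The layer heights sum to at most 1, so $\ln\kappa$ keeps the coefficient 1 however many layers there are. This is why the algorithm attains the constant in Theorem II.4.

## III. PERFORMANCE ANALYSIS

Theorem II.1 depends on the dictionary only through its variation. We now bound this parameter, first from the pattern of the entries and then from the line shape.

### A. Combinatorial Bounds

If each atom has at most $\Delta$ nonzero entries, then each coordinate contributes at most $2\Delta$ to $\operatorname{len}$, so $\kappa(D)\le2\Delta\le2m$. The next bound allows wide peaks of any shape, including the truncated peaks considered in [1], provided that their dynamic range is bounded.

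**Theorem III.1.** *Suppose that, for every $j$ and every $\theta\ge0$, the set $\{i:D_{ij}>\theta\}$ is a union of at most $p$ intervals. Suppose also that the positive entries of each atom differ by a factor of at most $R$. Then $\kappa(D)\le p(4+\ln R)$.*

*Proof.* The hypotheses survive scaling columns and deleting rows. Consider $D\operatorname{diag}(\mathbf c)$ with its zero rows removed. Each used column enters or leaves the support at most $2p$ times. So the steps between rows with different supports contribute at most $4p\|\mathbf c\|_0$ to $\operatorname{len}$.

For a positive vector $\mathbf b$ with normalization $\hat{\mathbf b}$, we have
$$\|\partial\hat{\mathbf b}/\partial\ln b_j\|_1=2\hat b_j(1-\hat b_j)\le\tfrac12 .$$
Each remaining step thus contributes at most half the total absolute change in the logarithms of its positive entries. In one column these changes sum to at most $2p\ln R$, because each level is crossed at most $2p$ times. ∎

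### B. Bounds for Spectroscopic Dictionaries

For Gaussian and Cauchy peaks, the dynamic range disappears from the bound.

**Theorem III.2.** *Every $p$-peak dictionary has $\kappa(D)\le20p$.*

*Proof.* Fix $\mathbf c\ge0$ with $\mathbf c\neq0$, and list the peaks of the scaled atoms as $\psi_1,\dots,\psi_P$, where $P\le p\|\mathbf c\|_0$. Summing peaks into atoms cannot increase $\ell_1$ distances. It therefore suffices to bound the length of the sequence of probability vectors
$$\mathbf q_i=\frac{(\psi_1(t_i),\dots,\psi_P(t_i))}{\sum_a\psi_a(t_i)}.$$

Let $E_1,\dots,E_P$ be independent exponential variables of mean 1. Call the index $a$ that maximizes $\psi_a(t_i)/E_a$ the *leader* at $t_i$. Almost surely there are no ties at the sample points. The variable $E_a/\psi_a(t_i)$ is exponential with rate $\psi_a(t_i)$, so the leader has distribution $\mathbf q_i$. The coupling inequality gives
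$$\sum_i\|\mathbf q_{i+1}-\mathbf q_i\|_1\le2\,\mathbb E[\text{number of changes of leader}].\tag{7}$$

Fix the $E_a$. The functions $\psi_a/E_a$ are again Gaussian or Cauchy peaks. Two distinct Gaussian peaks cross at most twice, because their logarithms are quadratic. The same holds for Cauchy peaks, whose reciprocals are quadratic. Hence the sequence of leaders within either family has no subsequence $a,b,a,b$ with $a\ne b$. Such a sequence on $P'\ge1$ symbols changes symbol at most $2P'-2$ times [11]. The sample points therefore split into at most $2P$ consecutive stretches on which the leaders of both families are constant.

On each stretch, at most one Gaussian and one Cauchy peak compete. The logarithm of their ratio has the form $-Q_1+\ln Q_2$, where $Q_1,Q_2$ have degree two and $Q_2>0$. Its derivative has a nonzero cubic numerator. By Rolle's theorem, the two peaks cross at most four times.

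The leader thus changes at most $10P$ times in all, and (7) gives length at most $20P$. ∎

The bound tolerates finite precision. If $D\le D'\le(1+1/m)D$, then passing from $D$ to $D'$ moves each normalized row by at most $1/m$, so $\kappa(D')\le\kappa(D)+2$.

**Corollary III.2.1.** *Let the input be a $p$-peak dictionary, given exactly or rounded up with relative error at most $1/m$, and any $\mathbf y\ge0$. Algorithm 1, run with $\kappa=20p+2$, gives the following guarantees in polynomial time.*

1. *For every $\delta>0$, all $p\ge p_0(\delta)$ and all $s\ge k$, it explains at least $(1-\delta)\alpha\big(s/(k\ln p)\big)\mathrm{OPT}_k$ with $s$ atoms.*
2. *With $k$ atoms, it explains a positive fraction of $\mathrm{OPT}_k$ that depends only on $p$ and equals $(1-o(1))\ln\ln p/\ln p$ as $p\to\infty$.*
3. *For all $p\ge1$ and $0<\varepsilon<1$, it explains at least $(1-\varepsilon)\mathrm{OPT}_k$ with $O(k\varepsilon^{-2}\ln(2p/\varepsilon))$ atoms, in time polynomial also in $1/\varepsilon$. The residual then exceeds the best feasible $k$-sparse residual by at most $\varepsilon\|\mathbf y\|_1$.*

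*Proof.* Run the algorithm with accuracy parameter $1/(5\lceil\log_2(2p)\rceil)$. Then $\Lambda=\ln p+O(\ln\ln p)$ as $p\to\infty$, and the first two claims follow from Theorem II.1 and Lemma II.2. For the third, use accuracy parameter $\varepsilon/8$ and $s\ge8k\Lambda/\varepsilon^2$. Then $\Lambda=O(\ln(2p/\varepsilon))$ and $\alpha(s/(k\Lambda))\ge1-\varepsilon/2$. ∎

The algorithm needs only the matrix and $p$, not the decomposition of the atoms into peaks. Sums of a Gaussian and a Cauchy peak are already covered. Their convolution, the *Voigt peak*, needs one more argument.

**Lemma III.3.** *For every $\eta>0$ there is $C(\eta)$ such that each Voigt peak $V$ satisfies $V\le f\le(1+\eta)V$ on $\mathbb R$, for some sum $f$ of at most $C(\eta)$ Gaussian and Cauchy peaks.*

*Proof.* It suffices to obtain relative error $O(\eta)$ and then rescale. After translation and scaling, $V=\phi*C_a$, where $\phi$ is the standard normal density and $C_a(u)=a/(\pi(a^2+u^2))$.

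First let $a\le1$, and split $V(t)=\int\phi(t-u)C_a(u)\,du$ at $|u|=1$. The inner part is
$$\phi(t)\int_{-1}^1e^{-u^2/2}\cosh(tu)\,C_a(u)\,du=\phi(t)+O\big(a\phi(t)e^{|t|}\big).$$
Here we used $|e^{-u^2/2}\cosh(tu)-1|\le u^2e^{|t|}$ for $|u|\le1$, and $u^2C_a(u)\le a/\pi$. The outer part equals $aC_1(t)$ times
$$\int_{|t-v|>1}\phi(v)\frac{1+t^2}{a^2+(t-v)^2}\,dv .$$
The integrand is at most $4(1+v^2)\phi(v)$. So the integral is bounded and tends to 1 as $|t|\to\infty$, uniformly in $a\le1$. Thus
$$|V(t)-\phi(t)-aC_1(t)|\le aC_1(t)\,\omega(t),$$
where $\omega$ is bounded, does not depend on $a$, and vanishes at infinity. Choose $T$ so that $\omega\le\eta$ outside $[-T,T]$. Then choose $0<a_0\le1$ with $a_0\sup\omega\le\eta\phi(T)$. For $a\le a_0$, the two peaks $\phi+aC_1$ approximate $V$ with relative error $O(\eta)$.

Now let $a>a_0$, so that $|(\ln C_a)'|\le1/a_0$. In $V(t)=\int\phi(v)C_a(t-v)\,dv$, the relative contribution of $|v|>T'$ is at most
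$$\int_{|v|>T'}\phi(v)e^{|v|/a_0}\,dv\Big/\int\phi(v)e^{-|v|/a_0}\,dv .$$
This is below $\eta$ for some $T'=T'(\eta)$. Moving the remaining mass of $\phi$ to a grid of spacing $\eta a_0$ changes the integral by a factor between $e^{-\eta}$ and $e^\eta$. The result is a sum of Cauchy peaks whose number depends only on $\eta$. ∎

**Corollary III.3.1.** *The guarantees in claims 1 and 2 of Corollary III.2.1 can also be achieved when each atom is a sum of at most $p$ Voigt peaks, provided that the peak parameters and sample points are given as rationals.*

*Proof.* Replace each peak as in Lemma III.3, and round the entries up with relative error at most $\min(\eta,1/m)$. This gives $D\le D'\le(1+\eta)^2D$ with $\kappa(D')\le20C(\eta)p+2$. Every vector feasible for $D'$ is feasible for $D$, and dividing a vector feasible for $D$ by $(1+\eta)^2$ makes it feasible for $D'$. So running the algorithm on $D'$ loses at most a further factor $(1+\eta)^4$. For each fixed $\eta$, we have $\ln(20C(\eta)p+2)\sim\ln p$. ∎

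### C. Possible Pitfalls

One might expect Corollary III.2.1 to hold whenever the atoms have few local maxima. This is false, even with one maximum per atom, unless P = NP.

**Theorem III.4.** *Fix $\lambda\ge1$ and $0<\varepsilon<1$. For dictionaries whose atoms are positive, symmetric, log-concave sequences, it is NP-hard to distinguish between these cases:*

- *$\mathbf y=D\mathbf x$ for some $k$-sparse $\mathbf x\ge0$;*
- *every feasible $\lambda k$-sparse vector explains at most $\varepsilon\|\mathbf y\|_1$.*

*Proof.* Take $A$ from Lemma II.6, with $p$ so large that the bound in its second case is at most $\varepsilon k/6$. Index the rows of $D$ by $-m,\dots,m$. Put $D_{0j}=1/k$ and $y_0=1$. For $i\ne0$, put
$$D_{ij}=(A_{|i|j}+1/k)\,(4k)^{-i^2},\qquad y_i=2\,(4k)^{-i^2}.$$
The factors multiplying $(4k)^{-i^2}$ in $D$ lie in $[1/k,2]$. Hence $D_{i-1,j}D_{i+1,j}/D_{ij}^2\le(2k)^2/(4k)^2<1$, and the atoms are log-concave.

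In the first case of Lemma II.6, its vector $\mathbf x$ gives $D\mathbf x=\mathbf y$. In the second case, a feasible $\lambda k$-sparse vector has $A\mathbf x\le2\cdot\mathbf 1$, and so $\|\mathbf x\|_1\le\varepsilon k/3$. Each atom has norm at most $1/k+4/(4k-1)\le3/k$. Therefore $\|D\mathbf x\|_1\le\varepsilon\le\varepsilon\|\mathbf y\|_1$. ∎

A second limitation is the size of the constants. We have not optimized them, and $L_*$ makes Algorithm 1 impractical as written. The results are worst-case guarantees, and we report no computational tests.

## IV. CONCLUSIONS

For Gaussian and Cauchy spectra, the approximability of NNSA without overexplanation is governed by the number $p$ of peaks in one atom. Unless P = NP, the best polynomial-time guarantee with $s\ge k$ atoms is asymptotic, as $p\to\infty$, to the fraction $\alpha(s/(k\ln p))$ of the $k$-sparse optimum. The resolution, the size of the dictionary, the widths of the peaks and the noise do not enter. Theorem II.1 applies to any nonnegative matrix of bounded variation, and may be useful for other dense packing problems.

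Two questions remain. The lower bound is asymptotic in $p$, so it does not determine the best dependence on $\varepsilon$ when $p$ is fixed. Also, the proof of Theorem III.2 uses the ordering of the sample points on a line, and we do not know which line shapes admit a resolution-free guarantee for two-dimensional spectra.

## REFERENCES

[1] *A New Algorithm for Non-Negative Sparse Approximation*, preprint.

[2] A. Bhaskara, A. T. Suresh and M. Zadimoghaddam, "Sparse solutions to nonnegative linear systems and applications," AISTATS 2015; arXiv:1501.01689.

[3] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica* 7 (1987).

[4] N. E. Young, "Randomized rounding without solving the linear program," SODA 1995; arXiv:cs/0205036.

[5] D. G. Harris and A. Srinivasan, "The Moser–Tardos framework with partial resampling," *J. ACM* 66 (2019); arXiv:1406.5943.

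[6] C. Chekuri, K. Quanrud and M. R. Torres, "$\ell_1$-sparsity approximation bounds for packing integer programs," IPCO 2019; arXiv:1902.08698.

[7] A. Ene, S. Har-Peled and B. Raichel, "Geometric packing under non-uniform constraints," arXiv:1107.2949.

[8] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," STOC 2010.

[9] T. M. Chan, E. Grant, J. Könemann and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," SODA 2012.

[10] N. Buchbinder, J. Naor and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," STOC 2013.

[11] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, 1995.

[12] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM* 45 (1998).

[13] D. Moshkovitz, "The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover," *Theory of Computing* 11 (2015).

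[14] S. Barman, O. Fawzi and P. Fermé, "Tight approximation guarantees for concave coverage problems," STACS 2021.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.* 27 (1998).

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
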